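# A Short Convergence Proof for UCB-V in Monte-Carlo Tree Search, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lieck, Ngo, and Toussaint state that Monte-Carlo tree search with the UCB-V policy has expected regret $O((KD\log n+K^D)/n)$ and polynomially small failure probability. Their analysis assumes that the returns of an action are independent. Our first contribution is a short proof of their theorem under that assumption. The only result it imports is Hoeffding's inequality.

In a stochastic search tree the returns are usually not independent. Our second contribution is to show that the theorem is then false, already for two actions and depth two, and to determine what replaces it. At depth $D$, regret and failure probability are bounded by a negative power of the $(D-1)$-fold logarithm of $n$. This is sharp up to the exponent.

## Introduction

Monte-Carlo tree search (MCTS) plans by running a bandit algorithm at every node of a search tree. UCT (Kocsis and Szepesvári 2006) uses UCB1 for this purpose. Lieck, Ngo, and Toussaint (2017), henceforth LNT, use the variance-based policy UCB-V (Audibert, Munos, and Szepesvári 2009). Their main result, Theorem 5 of their paper, concerns $n$ trials in a tree of depth $D$ and branching factor $K$. It asserts that at the root

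$$\text{expected regret}=O\Big(\frac{KD\log n+K^D}{n}\Big),\qquad \text{failure probability}=O(n^{-\alpha}) \tag{1}$$

for some $\alpha>0$. Their standing assumptions are that the returns of each action are independent and identically distributed (i.i.d.), with converging means and variances.

The argument of LNT uses a time-uniform empirical Bernstein inequality and two further applications of Bernstein's inequality. It then refers to the proofs of three theorems of Kocsis and Szepesvári. We prove (1) from two counting arguments and one estimate for a product of independent factors (Theorem 3). We allow the means to drift and assume nothing about the variances.

Independence is a strong assumption, because the returns of an action come from a learning algorithm running below it. One would like to read (1) as a statement about every finite-horizon environment. **We do not prove that reading, because it is false.** Theorem 5 gives a counterexample for every choice of exploration constants. The same two counting arguments yield the correct rate for this setting (Theorem 4). The proof of (1) does not depend on either of these additional results.

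We first fix the algorithm and review earlier work. We then prove the upper bounds and present the counterexample.

## Background & Related Work

### Monte-Carlo Tree Search

The environment is a finite rooted tree. Each non-terminal node $v$ has between two and $K$ actions. Action $k$ draws a reward and a child from a law that depends only on $(v,k)$, independently of the past. Different actions have different children. A path contains at most $D$ actions, and its rewards are non-negative with sum at most $b$. UCB-V is invariant under rescaling, so we take $b=1$. We write $V^*(v)$ and $Q^*(v,k)$ for the optimal values, and call $V^*(v)-Q^*(v,k)$ the *gap* of $k$.

A *trial* follows the tree-policy from the root until it enters a terminal or a new node. From a new node, a default policy completes the trial with a *rollout*. Our proofs also apply if the whole tree is expanded from the start. A *play* is a choice made by the tree-policy.

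**Backup.** Fix a node. Let $R_{k,i}$ be the return of the $i$-th play of action $k$. Let $\widehat R_{k,s}$ and $\widetilde R_{k,s}$ be the empirical mean and variance of the first $s$ of these returns, both normalized by $1/s$. Among the first $n$ plays at the node, $n_k(n)$ use action $k$, and $\widehat R_n$ is the mean return of all $n$.

**Tree-policy.** After $t$ plays, UCB-V chooses an action maximizing the index $B_{k,n_k(t),t}$, where $B_{k,0,t}=\infty$ and

$$B_{k,s,t}=\widehat R_{k,s}+\sqrt{\frac{2\widetilde R_{k,s}\,\zeta\log t}{s}}+\frac{3c\zeta\log t}{s},\qquad c,\zeta>0 .$$

Ties are broken by any rule that does not look at future samples.

**Best action.** The *recommendation* is an action of largest empirical mean, as in the experiments of LNT. The *failure probability* is the probability that it is sub-optimal.[^1] The *expected regret* at a node $v$ is $|\mathbb E\widehat R_n-V^*(v)|$.

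[^1]: Failure cannot refer to the action *played* at time $n$. With constant returns and deterministic tie-breaking, Lemma 2 shows that this action is sub-optimal at infinitely many deterministic times.

### Convergence Analyses

Audibert, Munos, and Szepesvári (2009) proved logarithmic regret for UCB-V in bandits. They also showed that the regret has only polynomial tails. Shah, Xie, and Xu (2020) pointed out that the analysis of UCT needs exponential tails and is therefore incomplete. They proved guarantees for a different algorithm, with polynomial bonuses.

For logarithmic bonuses, Dong, Wang, and Ross (2022) proved almost sure convergence of Monte-Carlo UCB. Coquelin and Munos (2007) and Orseau and Munos (2024) showed that UCT can have a tower-exponential transient on a deterministic chain. Such a transient changes only the constants in (1). Our counterexample combines their chain with the unlucky initial samples that cause polynomial tails in bandits, and this changes the rate. We are not aware of an earlier statement of that consequence.

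The closest short proof we know is that of Li et al. (2026). They bound the regret of UCT pathwise, by induction on depth, when rewards are deterministic. Zhang et al. (2026) use a related subtree decomposition. The proof of Theorem 4 is an induction of this kind, extended to random rewards and transitions.

Our tools also have precedents. Lemma 1 is the usual UCB counting argument with a threshold slightly below the optimum (Lattimore and Szepesvári 2020). Lemma 2 parallels the exploration bound of Kocsis and Szepesvári (2006). The product used for Lemma 3 appears, in logarithmic form, in Honda and Takemura (2010). Its connection to empirical Bernstein bounds is known from betting arguments (Waudby-Smith and Ramdas 2024; Orabona and Jun 2024).

## UCB-V for Monte-Carlo Tree Search

### Bounds and Convergence Guarantees

We use the following weakening of the assumptions of LNT. As in their analysis, there is a single optimal action, marked by an asterisk.

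**Assumption 1.** *For each action $k$ at the node, the returns $R_{k,1},R_{k,2},\dots$ are independent, and $\mathbb E\widehat R_{k,s}$ converges to a limit $\mu_k$. One action has the largest limit $\mu^*$.*

Put $\delta_{k,s}=\mathbb E\widehat R_{k,s}-\mu_k$. Fix $\epsilon>0$ and $N_0\ge1$ such that

$$\mu^*-\mu_k\ge4\epsilon\quad(k\ne *),\qquad |\delta_{k,s}|\le\epsilon/2\quad(\text{all }k,\ s\ge N_0).$$

For i.i.d. returns, $\delta_{k,s}=0$ and we take $N_0=1$.

For the regret bound we need

$$\rho:=\min\{\zeta,\ 3c\zeta/2\}>1. \tag{2}$$

LNT leave their condition on the constants implicit. The sum in their Eq. (7) is $O(\log n)$ only if $\min\{c,1\}\zeta>1$, which implies (2). Their choice $c=1$, $\zeta=1.2$ satisfies it. We show after Theorem 5 that some condition is necessary.

We now state the one result we import.

**Theorem 1** (Hoeffding 1963). *If $X_1,X_2,\dots\in[0,1]$ are independent and $\bar X_s$ is the mean of the first $s$, then $P(|\bar X_s-\mathbb E\bar X_s|>\eta)\le2e^{-2\eta^2s}$ for every $\eta>0$.*

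The *$\eta$-settling time* of the sequence is the least integer $\Lambda\ge1$ such that $|\bar X_s-\mathbb E\bar X_s|\le\eta$ for all $s\ge\Lambda$. Summing over $s\ge\lfloor x\rfloor$ gives

$$P(\Lambda>x)\le C_\eta\,e^{-2\eta^2x}, \tag{3}$$

where $C_\eta$ depends only on $\eta$.

The next two lemmas hold for arbitrary returns in $[0,1]$ and involve no probability. Put $A(\epsilon)=2\zeta/\epsilon^2+6c\zeta/\epsilon$. Since $\widetilde R_{k,s}\le1/4$,

$$s>A(\epsilon)\log t\quad\Longrightarrow\quad B_{k,s,t}<\widehat R_{k,s}+\epsilon . \tag{4}$$

**Lemma 1.** *Let $T,L\ge1$ and $\epsilon>0$. Suppose that the largest index is at least $\theta$ at all times $t\ge T$, and that $\widehat R_{k,s}\le\theta-\epsilon$ for all $s\ge L$. Then for all $n\ge1$,*

$$n_k(n)\le T+L+A(\epsilon)\log n .$$

*Proof.* Suppose $k$ has $s>\max\{T,L,A(\epsilon)\log n\}$ plays at a time $t<n$. Its index is below $\theta$ by (4), and $t\ge s>T$, so it is not chosen. Hence $n_k(n)\le1+\max\{T,L,A(\epsilon)\log n\}$. □

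**Lemma 2.** *There is $n_0=n_0(K,c,\zeta)$ such that $n_k(n)\ge c\zeta\log n$ for all $k$ and all $n\ge n_0$.*

*Proof.* Choose $n_0$ so that $n/K-1\ge n^{2/3}>A(1)\log n$ for $n\ge n_0$. Among the first $n$ plays, consider the last play of a most played action. That action then had at least $n^{2/3}$ earlier plays. So the time was some $t\in[n^{2/3},n)$, and by (4) its index was below $2$. All other indices were therefore below $2$ as well. Thus $3c\zeta\log t<2n_k(t)$ for every $k$, and $n_k(n)\ge\frac32c\zeta\log t\ge c\zeta\log n$. □

The form of the variance term matters only in the following lemma.

**Lemma 3.** *Under Assumption 1 and (2), there is a random variable $Z\ge0$ such that $B_{*,s,t}\ge\mu^*-2\epsilon$ for all $s$ and all $t>Z$. Its expectation is bounded in terms of $\epsilon$, $\rho$ and $N_0$.*

*Proof.* In Appendix I. □

**Theorem 2.** *Under Assumption 1 and (2), for all $n\ge1$,*

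$$|\mathbb E\widehat R_n-\mu^*|\le|\delta_{*,n}|+\frac{K\,(A(\epsilon)\log n+C)}{n},$$

*where $C$ depends only on $\epsilon$, $\rho$ and $N_0$. The probability of recommending an action other than $*$ is $O(n^{-c\zeta\epsilon^2/2})$.*

*Proof.* Let $L_k$ be the larger of $N_0$ and the $\epsilon/2$-settling time of the returns of $k$. Then $|\widehat R_{k,s}-\mu_k|\le\epsilon$ for $s\ge L_k$. For $k\ne*$, Lemma 3 and Lemma 1 with $\theta=\mu^*-2\epsilon$ give

$$n_k(n)\le Z+1+L_k+A(\epsilon)\log n .$$

The sums $n\widehat R_n$ and $n\widehat R_{*,n}$ each have $n$ terms in $[0,1]$, and they share $n_*(n)$ of them. So they differ by at most $\sum_{k\ne*}n_k(n)$. Taking expectations and bounding $\mathbb EL_k$ by (3) proves the first claim.

If $n\ge n_0$ and every $L_k\le c\zeta\log n$, then by Lemma 2 every empirical mean is within $\epsilon$ of $\mu_k$, and $*$ is recommended. By (3), some $L_k$ exceeds $c\zeta\log n$ with probability $O(n^{-c\zeta\epsilon^2/2})$. □

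If the returns at the root are i.i.d., then $\delta_{*,n}=0$, and Theorem 2 already gives (1). If the means drift, we sum over the levels of the tree.

**Theorem 3** (the theorem of LNT). *Consider a tree of depth $D$ and branching factor $K$, with one child per action. Suppose that (2) holds and that Assumption 1 holds at every non-terminal node, and choose $\epsilon$ and $N_0$ common to these nodes. With $C$ as in Theorem 2, the expected regret at the root is at most*

$$\frac{KD\,(A(\epsilon)\log n+C+1)}{n}=O\Big(\frac{KD\log n+K^D}{n}\Big),$$

*and the failure probability is $O(n^{-c\zeta\epsilon^2/2})$.*

*Proof.* Put $F(n)=K(A(\epsilon)\log n+C+1)$. We show by induction that $n|\mathbb E\widehat R_n-V^*(v)|\le hF(n)$ at every node $v$ of height $h$. At terminal nodes, returns and values are zero.

A return of action $k$ at $v$ is an immediate reward plus a return from the child. Apart from at most one rollout, the latter are the returns of the successive plays at the child. Hence

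$$n\,|\mathbb E\widehat R_{k,n}-Q^*(v,k)|\le1+(h-1)F(n).$$

This shows that $\mu_k=Q^*(v,k)$, and it bounds $n|\delta_{*,n}|$. Theorem 2 completes the induction and gives the failure probability. Finally, $KD\le K^D$. □

### Dependent Returns

We now drop Assumption 1 and condition (2), and allow random transitions and tied actions. Let $\log^{(j)}$ be the $j$-fold logarithm, with $\log^{(0)}n=n$. Let $4\epsilon$ be the smallest positive gap in the tree, or $1$ if there is none. Let $H$ be the number of non-terminal nodes reachable from the root by optimal actions alone. If transitions are deterministic and the optimal path is unique, then $H\le D$.

**Theorem 4.** *For every environment and all $c,\zeta>0$, there are $\alpha>0$ and a random variable $U$ with $P(U>n)=O\big((\log^{(D-1)}n)^{-\alpha}\big)$ such that, almost surely:*

1. *for all $n\ge1$, at most $KH(A(\epsilon)\log n+U)$ of the first $n$ trials contain a sub-optimal play;*
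2. *for all $n\ge U$, the recommendation at the root is optimal.*

*The expected regret and the failure probability at the root are $O\big((\log^{(D-1)}n)^{-\alpha'}\big)$ for some $\alpha'>0$.*

*Proof.* In Appendix II. □

Thus a logarithmic bound holds on almost every run. If rewards and transitions are deterministic, the proof gives a constant $U$, and the rates in (1) follow with constants depending on the tree. In general the bound does not survive taking expectations, as we show next.

## A Counterexample

**NoisyChain.** The non-terminal nodes are $v_D,\dots,v_1$, with root $v_D$. Put $\epsilon=1/(8D)$. At $v_h$ there are two actions:

- *Stop* ends the trial with reward $1/2+h\epsilon$.
- *Continue* leads to $v_{h-1}$ with reward $0$ if $h>1$. At $v_1$ it ends the trial with a coin toss, which pays $1$ with probability $3/4$ and $0$ otherwise.

Always continuing is optimal and has value $3/4$. Stopping at the root pays $5/8$.

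**Theorem 5.** *For all $D\ge1$ and $c,\zeta>0$, the expected regret and the failure probability at the root of NoisyChain are both*

$$\Omega\big((\log^{(D-1)}n)^{-\beta}\big),\qquad\beta=A(\epsilon)\log4 .$$

*In particular, both claims in (1) fail for $K=D=2$.*

*Proof.* Draw the sequence of coins in advance, and fix all other randomness. First consider the run in which every coin pays $0$. At $v_h$, the index of *stop* is always at least $\theta=1/2+h\epsilon$, and every return of *continue* is at most $\theta-\epsilon$. By Lemma 1 with $T=L=1$, at most

$$g(m)=2+A(\epsilon)\log m$$

of the first $m\ge1$ plays at $v_h$ are *continue*. Apply this at each level, and allow for at most $D$ rollouts. With $g^{(D)}$ the $D$-fold iterate of $g$, the first $n$ trials toss at most

$$\ell=\lceil g^{(D)}(n)\rceil+D=A(\epsilon)\log^{(D)}n+O(1)$$

coins.

The actual run therefore agrees with this one for $n$ trials whenever its first $\ell$ coins pay $0$. That event has probability $4^{-\ell}=\Omega((\log^{(D-1)}n)^{-\beta})$. On it, for large $n$, the root recommends *stop* and has played it at least $n-g(n)\ge n/2$ times.

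Given the past and the root action, a trial has expected return at most $3/4$, and exactly $5/8$ if that action is *stop*. So the expected regret is at least $4^{-\ell}/16$. □

The example satisfies the convergence assumption of LNT, their Assumption 1.[^2] The returns of *stop* are constant. By Theorem 4, almost surely all but a vanishing fraction of the returns of *continue* are coin tosses. Their expected empirical mean and variance therefore tend to $3/4$ and $3/16$. The expected empirical variance never exceeds its limit, because every return $R$ has $\mathbb E(R-3/4)^2\le3/16$. Convergence of means and variances thus cannot replace independence.

[^2]: We read their $\sigma^2_{k,n}$ as the expected empirical variance, as their text describes it. Their displayed formula is the variance of the sample mean, under which the assumption would exclude all non-constant i.i.d. returns. Theorems 2 and 3 cover both readings.

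The proof uses only that the exploration bonus is non-negative and satisfies an implication of the form (4). It therefore also applies to UCT with any exploration constant, and to recommending the most played action. For $D=1$ the returns are i.i.d., and $\beta<1$ when $\zeta$ is small. So the regret bound in Theorem 3 needs some condition such as (2).

## Conclusion

With independent returns, the guarantees stated by LNT follow from two counting lemmas, one product estimate and Hoeffding's inequality. Without independence, the counting lemmas still bound the number of sub-optimal trials logarithmically on almost every run. The bounds on expected regret and failure probability, however, lose one logarithm per additional level, and NoisyChain shows that this loss is real.

## Appendix I: Proof of Lemma 3

Write $X_i=R_{*,i}$ and $\nu=\mu^*-\epsilon\in(0,1)$. For $\lambda\in[0,1]$ define the positive product

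$$W_s(\lambda)=\prod_{i=1}^s\big(1+\lambda(\nu-X_i)\big).$$

Let $\Gamma$ be the finite set of integer powers of $\rho$ in $[\epsilon/\rho,1]$, and put

$$Z=\sum_{\lambda\in\Gamma}\sum_{s\ge1}W_s(\lambda).$$

By independence and $1+x\le e^x$, we have $\mathbb EW_s(\lambda)\le\exp\big(\lambda s(\nu-\mathbb E\widehat R_{*,s})\big)$. This is at most $e^s$ for all $s$, and at most $e^{-\lambda\epsilon s/2}$ for $s\ge N_0$. Hence $\mathbb EZ$ is bounded as claimed.

It remains to show that $B_{*,s,t}<\nu-\epsilon$ implies $t\le Z$. Put

$$d=\nu-\widehat R_{*,s},\qquad \widetilde R=\widetilde R_{*,s},\qquad u=\frac{\rho\log t}{s}.$$

By the definition of $\rho$, the hypothesis gives $d>\epsilon+\sqrt{2\widetilde Ru}+2u$. Therefore

$$d^2\ge d\sqrt{2\widetilde Ru}+2du\ge2u(\widetilde R+d). \tag{5}$$

Take $\lambda=d/(\widetilde R+d)$. Since $X_i^2\le X_i$, we have $\widetilde R\le\widehat R_{*,s}$. So $\widetilde R+d\le1$ and $\lambda\in[\epsilon,1]$. Let $y_i=\lambda(\nu-X_i)$. Since $\nu\ge d$,

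$$1+y_i\ \ge\ 1-\lambda(1-d)\ =\ \frac{\widetilde R+d^2}{\widetilde R+d}\ =:\ q\in(0,1].$$

It follows that

$$y_i-\log(1+y_i)=\int_0^{y_i}\frac{z}{1+z}\,\mathrm dz\le\frac{y_i^2}{2q}.$$

Now $\sum_iy_i=s\lambda d$ and $\sum_iy_i^2=s\lambda^2(\widetilde R+d^2)$. Summing and using (5),

$$\log W_s(\lambda)\ge s\lambda d-\frac{s\lambda^2(\widetilde R+d)}2=\frac{s\,d^2}{2(\widetilde R+d)}\ge\rho\log t .$$

Choose $\lambda'\in\Gamma\cap[\lambda/\rho,\lambda]$. The function $\log W_s$ is concave and vanishes at $0$, so

$$\log W_s(\lambda')\ge\frac{\lambda'}{\lambda}\log W_s(\lambda)\ge\log t .$$

Hence $t\le W_s(\lambda')\le Z$. □

## Appendix II: Proof of Theorem 4

Call a pair $e=(v,k)$ an *edge*, with value $Q^*_e$ and gap $\Delta_e$. Let $S$ be the total number of nodes and edges, and write $A=A(\epsilon)$.

**Independent samples.** Draw the rewards and children of each edge in advance. Let $Y_{e,i}$ be the $i$-th reward of $e$ plus the optimal value of the child drawn with it. For each $e$, these variables are i.i.d. in $[0,1]$ with mean $Q^*_e$. Rollouts use separate samples.

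Put $\eta=\epsilon/(2D)$, and let $\Lambda$ be the largest $\eta$-settling time of these sequences. For all $e$ and $m\ge0$,

$$\Big|\sum_{i\le m}(Y_{e,i}-Q^*_e)\Big|\le\Lambda+\eta m. \tag{6}$$

Suppose that, from some node on, a trial plays $e_1,\dots,e_j$ with samples $Y_1,\dots,Y_j$. Suppose it then collects $G$ from a new or terminal node $w$. The return $R$ of $e_1$ telescopes:

$$R-Q^*_{e_1}=\sum_{i=1}^j(Y_i-Q^*_{e_i})-\sum_{i=2}^j\Delta_{e_i}+\big(G-V^*(w)\big). \tag{7}$$

The last term lies in $[-1,1]$ and is non-zero at most once for each $w$.

Sum (7) over the first $s$ plays of an edge $e$. Because the environment is a tree, these trials use an initial segment of the samples of each edge $f$ at or below $e$. The lengths $m_f$ of these segments sum to at most $Ds$. By (6),

$$s\,|\widehat R_{e,s}-Q^*_e|\le S\Lambda+\frac{\epsilon s}2+\sum_{f\text{ below }e,\ \Delta_f>0}m_f. \tag{8}$$

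**Induction.** Define $U_0=\Lambda$ and $U_h=\exp(C_1U_{h-1})$, with a constant $C_1\ge1$ chosen below. We claim that at each node $v$ of height $h\ge1$:

- each sub-optimal action receives at most $U_h+A\log m$ of the first $m\ge1$ plays;
- the recommendation after $m\ge U_h$ plays is optimal.

Let $e$ be an edge at $v$. The sum in (8) is empty if $h=1$. Otherwise each of its terms is at most $U_{h-1}+A\log s$, by induction. Thus

$$|\widehat R_{e,s}-Q^*_e|\le\frac\epsilon2+\frac{S(2U_{h-1}+A\log s)}s\le\epsilon\qquad\text{for }s\ge L:=C_0U_{h-1},$$

where $C_0\ge1$ depends only on $S$, $A$ and $\epsilon$.

By Lemma 2, every action at $v$ has at least $L$ plays once $v$ has at least $T=n_0+e^{L/(c\zeta)}$ plays. From then on the recommendation is optimal, and the largest index is at least $\theta=V^*(v)-\epsilon$. Lemma 1 bounds the count of each sub-optimal action by $T+L+A\log m$. Choose $C_1$ so that $n_0+e^{C_0x/(c\zeta)}+C_0x\le e^{C_1x}$ for all $x\ge1$. Then $T+L\le U_h$, which proves the claim.

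Take $U=U_D$. Statement 2 is the second claim at the root. The first sub-optimal play of a trial occurs at one of the $H$ nodes reachable by optimal actions, so the first claim gives statement 1.

**Tails.** Since $2C_1\le e^{C_1}$ and $U_{h-1}\ge1$, we have $2C_1U_h\le\exp(2C_1U_{h-1})$. For large $n$, therefore, $U>n$ implies $2C_1\Lambda>\log^{(D)}n$. By (3) and a union bound over the edges,

$$P(U>n)\le SC_\eta\,(\log^{(D-1)}n)^{-\alpha},\qquad\alpha=\eta^2/C_1 .$$

This also bounds the failure probability.

Let $M_n$ be the number of trials counted in statement 1. Each term $Y_i-Q^*_{e_i}$ in (7) has mean zero given everything observed before it is drawn. Applying (7) at the root $v$, where $Q^*_{e_1}=V^*(v)-\Delta_{e_1}$, gives

$$n\,|\mathbb E\widehat R_n-V^*(v)|\le D\,\mathbb EM_n+S .$$

Moreover,

$$\mathbb EM_n\le KH(A\log n+\sqrt n)+n\,P(U>\sqrt n).$$

For large $n$ we have $\log^{(D-1)}\sqrt n\ge(\log^{(D-1)}n)^{1/2}$. The regret bound follows with $\alpha'=\min\{\alpha,1\}/2$. □

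## References

Audibert, J.-Y.; Munos, R.; and Szepesvári, C. 2009. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410(19):1876–1902.

Coquelin, P.-A., and Munos, R. 2007. Bandit algorithms for tree search. In *UAI*. arXiv:cs/0703062.

Dong, Z.; Wang, C.; and Ross, K. 2022. On the convergence of Monte Carlo UCB for random-length episodic MDPs. arXiv:2209.02864.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Honda, J., and Takemura, A. 2010. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*.

Kocsis, L., and Szepesvári, C. 2006. Bandit based Monte-Carlo planning. In *ECML*, 282–293.

Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Li, Y.; Liu, H.; Shao, D.; et al. 2026. Agent-UCT: Upper confidence bounds applied to trees for cost-aware agentic workflow optimization. arXiv:2607.24162.

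Lieck, R.; Ngo, V.; and Toussaint, M. 2017. Exploiting variance information in Monte-Carlo tree search. In *ICAPS Workshop on Heuristics and Search for Domain-independent Planning*.

Orabona, F., and Jun, K.-S. 2024. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Transactions on Information Theory* 70(1).

Orseau, L., and Munos, R. 2024. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407.

Shah, D.; Xie, Q.; and Xu, Z. 2020. Non-asymptotic analysis of Monte Carlo tree search. In *ACM SIGMETRICS*. arXiv:1902.05213.

Waudby-Smith, I., and Ramdas, A. 2024. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B* 86(1):1–27.

Zhang, X.; Zhou, Z.; Hu, Z.; Feng, Y.; Hao, H.; Qi, Y.; and Qu, C. 2026. MCTS is counting the wrong thing: Learning exploration counts for LLM reasoning. arXiv:2611.22301.
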